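# Sharp uniqueness thresholds and a global M-step for sparse mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic penalties make mixture weights sparse, at the price of a non-concave M-step in the EM algorithm. For a symmetric pseudo-Dirichlet prior on $K$ classes, with concentration $\alpha<1$ and perturbation $\epsilon>0$, Larsson and Ugander proved that the M-step has a unique stationary point when the document length exceeds $(1-\alpha)K$. In this work we determine the exact threshold for every $K$ and $\epsilon$. It equals $(1-\alpha)T(K,\epsilon)$, where $T(K,\epsilon)<K/(1+K\epsilon)$ is the maximum of an explicit concave function of one variable. We also find the exact threshold for the largest expected count, which is $(1-\alpha)/(1+2\epsilon)^2$ regardless of $K$. We then remove all restrictions on the strength of the prior. The M-step always has at most $K+1$ local maxima, a bound attained for every $K\ge3$, and its global maximum can be found by bisection at a cost nearly linear in $K$ and logarithmic in the accuracy.

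## 1 Introduction

A mixture model is easiest to interpret when each data point draws on only a few of its classes. In Probabilistic Latent Semantic Analysis (PLSA) [1], for instance, one would like each document to be explained by a handful of topics. The weights $x_z$ of a document sum to one, so an $L_1$ penalty has no effect on them. A natural substitute is the log-sum penalty $\sum_z\log(\epsilon+x_z)$ from sparse recovery [2].

Larsson and Ugander [3] interpreted this penalty as a *pseudo-Dirichlet* prior and analyzed the resulting EM algorithm. Their main theorem says that the M-step, although non-concave, has a single stationary point when the document length $n$ satisfies $n>(1-\alpha)K$. The condition matters in practice, since their experiments favor taking $\alpha$ about as negative as it allows. It also becomes more restrictive with every class added to the model.

To our knowledge this has remained the best guarantee for the problem. Huang, Peng and Zhang [4] use the same penalty for Gaussian mixtures, but replace the M-step by a truncation formula derived for very small $\epsilon$, similar to the update of Figueiredo and Jain [5]. Majorization-minimization methods for log-penalized matrix factorization [6] give monotone improvement rather than global optimality. The proximity operator of the penalty is known exactly [7], but that problem has a quadratic loss and no constraint coupling the coordinates.

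In this work we answer two questions. The first is how much data uniqueness really requires. We give the necessary and sufficient bound on the document length, which stays bounded as $K$ grows, and the necessary and sufficient bound on the largest expected count, which does not involve $K$. The second question is what happens below these bounds. We show that the M-step remains tractable for every $\alpha$, $\epsilon$ and $n$: a global maximum is always among at most two local maxima on an explicit curve, and both can be located by bisection.

Three ideas are borrowed. The passage from local second-order information to uniqueness through the Mountain Pass Theorem is from [3]. The observation that at most one coordinate of a local maximum lies in a convex region of the objective is classical in resource allocation with S-shaped returns [8, 9]. Counting local optima through the slope of a scalar function of the multiplier follows Martínez's treatment of the trust-region subproblem [10]; see also [11]. The main new ingredients are a mass-transfer inequality (Lemma 2) and the monotonicity properties in Lemma 5.

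Section 2 recalls the M-step and rescales it. Section 3 defines the critical document length and shows that uniqueness can fail below it. Section 4 proves the sharp uniqueness theorem. Section 5 treats priors of arbitrary strength, and Section 6 discusses the scope of the results.

## 2 Background and preliminaries

### 2.1 The M-step of MAP PLSA

Let $n(w,d)$ count the occurrences of word $w$ in document $d$, and let the topics be $z\in\{1,\dots,K\}$ with $K\ge2$. Fix a document $d$. Given current parameters $\theta'$, the E-step produces the expected counts

$$c_z=\sum_w P(z\mid w,d,\theta')\,n(w,d),$$

whose sum $n$ is the length of $d$. Give the weights $x_z=P(z\mid d)$ the symmetric pseudo-Dirichlet prior, with density proportional to $\prod_z(\epsilon+x_z)^{\alpha-1}$ for some $\epsilon>0$. With $a=1-\alpha$, the M-step maximizes

$$G(\boldsymbol x)=\sum_z\big[c_z\log x_z-a\log(\epsilon+x_z)\big],\qquad x_z>0,\quad\sum_zx_z=1. \tag{1}$$

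Stationary points and local maxima always refer to this constrained problem. If $a\le0$ then $G$ is strictly concave, so we assume $a>0$.

We also assume throughout that all $c_z>0$. This is the role of conditions (i) and (ii) in Theorem 1 of [3], whose remaining condition is $n>aK$. Every positive vector $\boldsymbol c$ with sum $n$ arises from some E-step: take $P(w\mid z)$ independent of $z$ and $P(z\mid d)=c_z/n$.

### 2.2 The rescaled problem

Set $L=1/\epsilon$, $y_i=x_i/\epsilon$ and $\gamma_i=c_i/a$. Up to an additive constant, $G/a$ equals

$$f(\boldsymbol y)=\sum_i\big[\gamma_i\log y_i-\log(1+y_i)\big],\qquad y_i>0,\quad\sum_iy_i=L .$$

We write

$$p(s)=\frac{s}{1+s},\qquad q(s)=\frac1{1+s},\qquad p_i=p(y_i),\qquad q_i=q(y_i).$$

The function $p$ is strictly concave with $p'=q^2$, and

$$p(s)-sq(s)^2=p(s)^2,\qquad p(s)-p(s')=(s-s')q(s)q(s'). \tag{2}$$

Consequently, for $u>0$ the function

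$$\kappa_u(s)=p(s)-q(u)^2s$$

increases strictly on $[0,u]$, from $0$ to its global maximum $\kappa_u(u)=p(u)^2$.

A feasible $\boldsymbol y$ is stationary if and only if there is a multiplier $t\in\mathbb R$ with

$$\gamma_i=p_i-ty_i\qquad\text{for all }i. \tag{3}$$

At such a point, summing (3) gives

$$\frac na=\sum_ip_i-tL. \tag{4}$$

The Hessian of $-f$ there is diagonal, with entries

$$h_i=\frac{\gamma_i-p_i^2}{y_i^2}=\frac{q_i^2-t}{y_i}. \tag{5}$$

We call a stationary point *stable* if $\sum_ih_i\xi_i^2>0$ for all $\boldsymbol\xi\neq0$ with $\sum_i\xi_i=0$, and *unstable* otherwise. Stable points are strict local maxima.

**Lemma 1**

*(i) A global maximum exists, and at any global maximum $\gamma_i>\gamma_j$ implies $y_i\ge y_j$.*

*(ii) At a local maximum, $h_i+h_j\ge0$ for all $i\ne j$.*

*(iii) Consider a stationary point with $h_i>0$ for all $i\ne j$, and put $\chi=1+\sum_{i\ne j}h_j/h_i$. The point is stable if and only if $\chi>0$. If it is a local maximum, then $\chi\ge0$.*

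**Proof.** A maximum exists because $f\to-\infty$ at the boundary. Exchanging $y_i$ and $y_j$ changes $f$ by $(\gamma_i-\gamma_j)\log(y_j/y_i)$, which proves (i).

At a local maximum, $\sum_i h_i\xi_i^2\ge0$ whenever $\sum_i\xi_i=0$. Taking the difference of two coordinate vectors gives (ii).

In (iii), the form is positive on nonzero vectors with $\xi_j=0$. Let $H=\sum_{i\ne j}1/h_i$. By the Cauchy–Schwarz inequality, the minimum of the form subject to $\xi_j=1$ and $\sum_i\xi_i=0$ is $h_j+1/H=\chi/H$. $\square$

## 3 The critical document length

The following quantity will take the place of $K$ in the condition $n>aK$.

**Definition 1** *The* critical length *is*

$$T(K,\epsilon)=\max_{0\le r\le1/2}\left\{\frac{2r}{r+\epsilon}-\frac{\epsilon}{(r+\epsilon)^2}+\frac{(K-2)(1-2r)}{1-2r+(K-2)\epsilon}\right\},$$

*where the last term is omitted if $K=2$.*

In the rescaled variables, $T$ is the maximum over $0\le u\le L/2$ of the concave function

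$$\phi(u)=2p(u)+(K-2)\,p\Big(\frac{L-2u}{K-2}\Big)-Lq(u)^2. \tag{6}$$

If $K=2$ the middle term is absent, $\phi$ is increasing, and $T=2/(1+2\epsilon)^2$. If $K\ge3$, write $v=(L-2u)/(K-2)$. Then $\phi'(u)=2q(u)^2-2q(v)^2+2Lq(u)^3$ is positive when $u\le v$, so the maximizer has $u>v$. Evaluating at $u=L/K$ for the lower bound, and using Jensen's inequality for the upper bound, we get for all $K\ge2$

$$\frac{K}{(1+K\epsilon)^2}\le T(K,\epsilon)<\frac{K}{1+K\epsilon}<\min\Big\{K,\frac1\epsilon\Big\}. \tag{7}$$

Below the critical length even the global maximum can fail to be unique.

**Proposition 1** *For every $n\in(0,aT(K,\epsilon))$ there is a positive count vector with sum $n$ for which $G$ has at least two global maxima. For every $c\in(0,a/(1+2\epsilon)^2)$ there is a positive count vector with largest entry $c$ for which the same is true.*

**Proof.** Let $U$ be the convex set of pairs $(u,v)$ with $0<v<u$ and $2u+(K-2)v<L$. For $(u,v)\in U$ take

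$$\gamma_1=\gamma_2=\kappa_u(u)=p(u)^2,\qquad \gamma_i=\kappa_u(v)\in(0,\gamma_1)\quad(i\ge3).$$

Suppose a global maximum has $y_1=y_2$. Then $h_1=h_2\ge0$ by Lemma 1(ii), so $y_1\le u$ by (5). Lemma 1(i) gives $y_i\le u$ for all $i$. Equation (3) reads

$$\gamma_i=\kappa_u(y_i)+\big(q(u)^2-t\big)y_i .$$

Since $\kappa_u(y_1)\le\gamma_1$, we have $t\le q(u)^2$. For $i\ge3$ it follows that $\kappa_u(y_i)\le\gamma_i=\kappa_u(v)$, and hence $y_i\le v$. Thus $\sum_iy_i\le2u+(K-2)v<L$, a contradiction. Every global maximum therefore has $y_1\ne y_2$, and exchanging these coordinates produces a second one.

The sum $\sum_i\gamma_i=2\kappa_u(u)+(K-2)\kappa_u(v)$ is continuous in $(u,v)$ and tends to $0$ with $u$. It equals $\phi(u)$ when $2u+(K-2)v=L$, and the maximizer of $\phi$ corresponds to a point in the closure of $U$. So the sum takes every value in $(0,T)$ on $U$. Finally, $u$ ranges over all of $(0,L/2)$, so $\max_i\gamma_i=p(u)^2$ takes every value between $0$ and $p(L/2)^2=(1+2\epsilon)^{-2}$. $\square$

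## 4 Uniqueness in the M-step

We now show that Proposition 1 is exact. In our notation, the argument of [3] forces $t\le0$, which makes every $h_i$ positive. Reaching the true threshold requires us to handle positive multipliers, and in particular stationary points at which $f$ is convex in one coordinate.

**Lemma 2** *If there is an unstable stationary point, then*

$$\frac na\le T(K,\epsilon)\qquad\text{and}\qquad\max_i\gamma_i\le\frac1{(1+2\epsilon)^2}. \tag{8}$$

*If either bound holds with equality, there is only one unstable stationary point.*

**Proof.** Let $\boldsymbol y$ be unstable with multiplier $t$, and label the coordinates so that $y_1\ge y_2\ge\dots\ge y_K$.

*Case 1: $t\ge q_1q_2$.* Let $u=(y_1+y_2)/2\le L/2$. By the arithmetic-geometric mean inequality,

$$t\ge q_1q_2\ge q(u)^2\ge q(L/2)^2. \tag{9}$$

Apply Jensen's inequality in (4), separately to the first two coordinates and to the others. This gives $n/a\le\phi(u)-L\big(t-q(u)^2\big)\le T$.

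*Case 2: $t<q_1q_2$.* For $i\ge2$ we have $t<q_i^2$, so $h_i>0$. By Lemma 1(iii) and (5), instability means that

$$\sum_{i\ge2}y_i\frac{t-q_1^2}{q_i^2-t}\ge y_1 .$$

In particular $q_1^2<t<q_1q_2$, so the gap $g=y_1-y_2$ is positive. By continuity there is a $t_0\in(q_1^2,t]$ for which the positive numbers

$$\mu_i=y_i\frac{t_0-q_1^2}{q_i^2-t_0}\qquad(i\ge2)$$

sum to $y_1$. Summing the identities $(y_i+\mu_i)(t_0-q_1^2)=\mu_i(q_i^2-q_1^2)$ over $i\ge2$ yields

$$Lt_0=Lq_1^2+\sum_{i\ge2}\mu_iq_i^2-y_1q_1^2. \tag{10}$$

Since $t_0<q_1q_2$ and $q_i\ge q_2$,

$$\frac{\mu_i}{y_i}<\frac{q_1q_2-q_1^2}{q_2^2-q_1q_2}=\frac{q_1}{q_2}<1,\qquad\text{and so}\qquad\mu_iq_i<\frac{p_iq_1}{q_2}\le y_2q_1. \tag{11}$$

Hence $y_1<\sum_{i\ge2}y_i$. This shows that $K\ge3$, that $y_1<L/2$, and that $t>q_1^2>q(L/2)^2$.

We now raise the second coordinate to $y_1$, taking the required mass from the coordinates $i\ge3$ in proportion to $\mu_i$. Put

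$$E=\sum_{i\ge3}\mu_i=y_1-\mu_2,\qquad y_1'=y_2'=y_1,\qquad y_i'=y_i-\frac gE\mu_i\quad(i\ge3).$$

By (11), $E-g=y_2-\mu_2>y_2(1-q_1/q_2)=gy_2q_1$. In particular $g/E<1$, so $\boldsymbol y'$ is feasible. The same inequality shows that $\sigma=(E/g-y_2q_1)^{-1}$ lies in $(0,1)$, and therefore

$$\sigma E=g+\sigma gy_2q_1\le g+gy_2q_1. \tag{12}$$

For $i\ge3$, (2) and (11) give

$$p(y_i)-p(y_i')=\frac{\mu_iq_i^2}{E/g-\mu_iq_i}\le\sigma\mu_iq_i^2. \tag{13}$$

Jensen's inequality gives $\phi(y_1)\ge\sum_ip(y_i')-Lq_1^2$, and (4) gives $n/a\le\sum_ip_i-Lt_0$. Subtracting,

$$\begin{aligned}
\phi(y_1)-\frac na&\ge p_1-p_2-y_1q_1^2+\mu_2q_2^2+(1-\sigma)\sum_{i\ge3}\mu_iq_i^2&&\text{by (10) and (13)}\\
&\ge p_1-p_2-y_1q_1^2+(y_1-\sigma E)q_2^2&&\text{since }q_i\ge q_2\\
&\ge p_1-p_2-y_1q_1^2+y_2q_2^2-gq_1q_2\,p_2&&\text{by (12)}\\
&=p_1^2-p_2^2-(p_1-p_2)p_2&&\text{by (2)}\\
&=p_1(p_1-p_2)>0 .
\end{aligned}$$

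Thus $n/a<T$ in Case 2.

In both cases $t\ge q(L/2)^2$. By (3), $\gamma_i\le\kappa_{L/2}(y_i)\le p(L/2)^2$ for every $i$, which is the second bound in (8).

Finally, suppose that one of the bounds is an equality. Both are strict in Case 2, so we are in Case 1. Equality in the first bound forces $t=q(u)^2$, and equality in the second forces $t=q(L/2)^2$. Either way (9) gives $t=q_1q_2=q(u)^2$, so $y_1=y_2=u$. Then $\gamma_i=\kappa_u(y_i)$ and $y_i\le u$ for all $i$. The relation $\max_i\gamma_i=p(u)^2$ determines $u$, and since $\kappa_u$ is injective on $[0,u]$, each $\gamma_i$ determines $y_i$. $\square$

We can now state the first main result.

**Theorem 1** *Let $K\ge2$, $\alpha<1$ and $\epsilon>0$, and let all $c_z$ be positive. Assume that at least one of the following holds:*

$$\text{(a)}\quad n\ge(1-\alpha)\,T(K,\epsilon),\qquad\qquad\text{(b)}\quad\max_zc_z\ge\frac{1-\alpha}{(1+2\epsilon)^2}.$$

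*Then the M-step (1) has exactly one stationary point, and it is the global maximum. For every $K$, $\alpha$ and $\epsilon$, neither right-hand side can be replaced by a smaller number.*

As in [3], the final step uses Courant's finite-dimensional Mountain Pass Theorem.

**Lemma 3 (Mountain Pass Theorem)** *Let $\psi:\mathbb R^m\to\mathbb R$ be continuously differentiable, with $\psi(\boldsymbol v)\to-\infty$ as $|\boldsymbol v|\to\infty$. If $\psi$ has more than one strict local maximum, then some stationary point of $\psi$ is not a strict local maximum.*

**Proof.** This is Theorem 5.2 of [12], applied to $-\psi$. $\square$

**Proof of Theorem 1.** A global maximum exists and is stationary, and sharpness is Proposition 1. It remains to exclude a second stationary point.

Suppose first that (a) or (b) holds strictly. By Lemma 2, every stationary point is stable, hence a strict local maximum. The coordinates $\log(y_i/y_K)$, $i<K$, identify the feasible set diffeomorphically with $\mathbb R^{K-1}$, and in these coordinates $f\to-\infty$ at infinity. Lemma 3 gives uniqueness.

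Now suppose that (a) or (b) holds with equality, and that $\boldsymbol y\ne\tilde{\boldsymbol y}$ are both stationary. By Lemma 2 at least one of them, say $\tilde{\boldsymbol y}$, is stable. Replace $\boldsymbol\gamma$ by $\boldsymbol\gamma+\eta\boldsymbol y$ for a small $\eta>0$. By (3), $\boldsymbol y$ remains stationary, with its multiplier decreased by $\eta$. By the implicit function theorem, the perturbed problem also has a stationary point close to $\tilde{\boldsymbol y}$. But the perturbed counts satisfy (a) or (b) strictly, which contradicts the previous paragraph. $\square$

The hypothesis $n>(1-\alpha)K$ of [3] implies each of the two conditions, by (7) and by $\max_zc_z\ge n/K$. Condition (a) gains most when $K\epsilon$ is large. For example, $T(1000,10^{-2})<91$, and $n\ge(1-\alpha)/\epsilon$ suffices for any number of topics. Condition (b) gains even when $\epsilon$ is negligible. If some topic receives a fraction $1/\ell$ of the expected counts, then $n\ge(1-\alpha)\ell$ suffices, however large $K$ is.

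## 5 EM under priors of arbitrary strength

We now drop conditions (a) and (b). Throughout this section the topics are labeled so that $\gamma_1=\max_i\gamma_i$. Define

$$\tau_i(s)=q(s)-\frac{\gamma_i}{s},\qquad\text{so that}\qquad\tau_i'(s)=\frac{\gamma_i-p(s)^2}{s^2}.$$

Equation (3) says that $\tau_i(y_i)=t$ for all $i$, and (5) says that $h_i=\tau_i'(y_i)$.

If $\gamma_i<1$, let $m_i$ solve $p(m_i)^2=\gamma_i$. Then $\tau_i$ increases strictly from $-\infty$ on $(0,m_i]$ and decreases strictly to $0$ on $[m_i,\infty)$. If $\gamma_i\ge1$, then $\tau_i$ increases strictly on $(0,\infty)$, and we put $m_i=\infty$. The equation $\tau_i(s)=t$ is equivalent to

$$ts^2-(1-\gamma_i-t)s+\gamma_i=0, \tag{14}$$

whose discriminant is $D_i(t)=(1+\gamma_i-t)^2-4\gamma_i$.

Fix $s>0$ and $i\ge2$. Since $\tau_i(s)\ge\tau_1(s)$, the function $\tau_i$ takes the value $t=\tau_1(s)$ somewhere in $(0,s]$. The smallest such point is

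$$Y_i(s)=\frac{2\gamma_i}{1-\gamma_i-t+\sqrt{D_i(t)}},\qquad t=\tau_1(s). \tag{15}$$

With $Y_1(s)=s$ this defines a continuous curve $\boldsymbol Y(s)$, with total mass $M(s)=\sum_iY_i(s)$. For $s\le m_1$ all the $Y_i$ increase strictly, and so does $M$.

**Lemma 4**

*(i) A local maximum $\boldsymbol y$ has $y_1=\max_iy_i$ if and only if $h_i\ge0$ for all $i\ge2$. In that case $\boldsymbol y=\boldsymbol Y(s)$ for some $s\in[L/K,L]$ with $M(s)=L$. Some global maximum is of this form.*

*(ii) For all $i$ and all $s,s'>0$, we have $|\log Y_i(s)-\log Y_i(s')|\le|\log s-\log s'|$.*

**Proof.** (i) If $y_1$ is largest and $h_i<0$ for some $i\ge2$, then $q_1^2\le q_i^2<t$. So $h_1<0$ as well, contrary to Lemma 1(ii). Conversely, if $h_i\ge0$ for all $i\ge2$, then $y_i\le m_i$, so $y_i=Y_i(y_1)\le y_1$.

Now take a global maximum with largest coordinate $y_j$. If $y_j>y_1$, then $\gamma_j=\gamma_1$ by Lemma 1(i), and we may exchange the two coordinates.

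(ii) Let $i\ge2$, $s\ne m_1$ and $t=\tau_1(s)$. Let $s_0<m_1$ be the smallest positive solution of $\tau_1(s_0)=t$. Then $Y_i(s)=Y_i(s_0)\le s_0$, and so

$$q(Y_i)^2-t\ge q(s_0)^2-t=s_0\tau_1'(s_0)>0 .$$

Implicit differentiation of $\tau_i(Y_i)=\tau_1(s)$ gives

$$\frac{d\log Y_i}{d\log s}=\frac{q(s)^2-t}{q(Y_i)^2-t}.$$

If $s=s_0$, this lies in $(0,1]$. Otherwise $s_0<s$ are the two roots of (14) for the index $1$. The polynomial in (14) takes the value $1$ at $-1$, so $t=q(s_0)q(s)$. Hence

$$|q(s)^2-t|=q(s)\big(q(s_0)-q(s)\big)\le q(s_0)\big(q(s_0)-q(s)\big)=q(s_0)^2-t .$$

The derivative thus has modulus at most one for all $s\neq m_1$, and continuity completes the proof. $\square$

We must next control how often $M$ can turn. Suppose that $\gamma_1<1$, and let $t_*=\tau_1(m_1)$. For $0<t<t_*$, each equation $\tau_i(s)=t$ has two distinct positive solutions,

$$y_i^\pm(t)=\frac{1-\gamma_i-t\pm\sqrt{D_i(t)}}{2t},\qquad y_i^-<m_i<y_i^+ .$$

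On this interval define

$$S_j(t)=y_j^+(t)+\sum_{i\ne j}y_i^-(t),\qquad R_j(t)=t^2S_j'(t),\qquad B(t)=\sum_{i\ge2}\gamma_i\Big(\frac{D_1(t)}{D_i(t)}\Big)^{3/2}-\gamma_1 .$$

For $s>m_1$ we have $M(s)=S_1(\tau_1(s))$ and $\tau_1'(s)<0$. Therefore

$$M'(s)\ \text{ has the sign of }\ -R_1(\tau_1(s))\qquad(s>m_1). \tag{16}$$

**Lemma 5** *Assume that $\gamma_1<1$. On $(0,t_*)$:*

*(i) the zeros of each $R_j$ are isolated;*

*(ii) $R_j$ is nondecreasing for $j\ge2$;*

*(iii) $R_1'$ has the sign of $B$, and $B$ is nonincreasing.*

**Proof.** Each $S_j$ is real analytic, and it is not constant because it tends to $\infty$ as $t\downarrow0$. This proves (i).

We have $R_j'=t\,(tS_j)''$ and $(\sqrt{D_i})''=-4\gamma_iD_i^{-3/2}$. The formula for $y_i^\pm$ therefore gives

$$R_j'(t)=2t\Big[\sum_{i\ne j}\gamma_iD_i^{-3/2}-\gamma_jD_j^{-3/2}\Big]. \tag{17}$$

For $t>0$, the expression $(1+\gamma-t)^2-4\gamma$ is decreasing in $\gamma\in(0,1)$, so $D_i\ge D_1>0$. When $j\ge2$, the term $i=1$ in (17) is thus at least as large as the subtracted term. This proves (ii).

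For $j=1$, (17) reads $R_1'=2tD_1^{-3/2}B$. Moreover, since $t<t_*<1$,

$$\Big(\log\frac{D_1}{D_i}\Big)'=\frac{2(1+\gamma_i-t)}{D_i}-\frac{2(1+\gamma_1-t)}{D_1}\le0 .$$

So every ratio $D_1/D_i$ is nonincreasing, which proves (iii). $\square$

These lemmas yield the second main result. By an *operation* we mean an exact arithmetic operation, comparison, square root or logarithm.

**Theorem 2** *Let $K\ge2$, $a=1-\alpha>0$ and $\epsilon>0$ be arbitrary, and let $\boldsymbol c$ be any positive count vector, labeled so that $c_1=\max_zc_z$.*

*(i) The M-step (1) has at most $K+1$ local maxima. At most two of them satisfy $x_1=\max_zx_z$, and these include a global maximum.*

*(ii) For every $\delta>0$, a feasible point $\boldsymbol x$ with $G(\boldsymbol x)\ge\max G-\delta$ can be computed in*

$$O\Big(K\log\Big(2+\frac{(n+aK)\log K}{\delta}\Big)\Big)$$

*operations, where the implied constant is absolute.*

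*(iii) For each $n>0$, the global maximum is unique for Lebesgue-almost every count vector with sum $n$.*

**Proof.** (i) If $\gamma_1\ge1$, then Theorem 1(b) and Lemma 4(i) apply, so assume that $\gamma_1<1$.

Consider a local maximum with $h_j<0$ for some $j$, possibly $j=1$. By Lemma 1(ii), $h_i>0$ for all $i\ne j$. Since $y_j>m_j$ we have $t>0$, and since $y_1\ne m_1$ we have $t<t_*$. Thus $y_j=y_j^+(t)$ and $y_i=y_i^-(t)$ for $i\ne j$. The derivative of each of these roots with respect to $t$ is the corresponding $1/h_i$. Lemma 1(iii) now gives

$$S_j(t)=L,\qquad S_j'(t)=\sum_i\frac1{h_i}=\frac{\chi}{h_j}\le0. \tag{18}$$

Let $j\ge2$. By Lemma 5(i) and (ii), the set $\{R_j\le0\}$ is an interval on which $S_j$ decreases strictly. So (18) has at most one solution. By Lemma 4(i), there are therefore at most $K-1$ local maxima whose first coordinate is not largest.

Every other local maximum is a point $\boldsymbol Y(s)$ with $M(s)=L$. By Lemma 5(iii), $R_1$ is first nondecreasing and then nonincreasing, where either phase may be absent. Hence

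$$J=\{s>m_1:R_1(\tau_1(s))>0\}$$

is an open interval, possibly empty. By (18) with $j=1$, no local maximum $\boldsymbol Y(s)$ has $s\in J$. The complement of $J$ in $(0,\infty)$ consists of at most two intervals. On each of them $M$ increases strictly, by (16), Lemma 5(i), and the monotonicity of $M$ for $s\le m_1$. So each contains at most one solution of $M(s)=L$. Together with Lemma 4(i), this proves (i).

(ii) Put $\eta=\delta/(2(n+aK))$ and $I=[L/K,L]$. A *bracket* is an interval $[s,s']\subset I$ with $s'\le(1+\eta)s$.

We use the following routine, which *cuts* a continuous monotone function on a closed subinterval of $I$. If the function has the same strict sign at both ends, retain the whole interval. Otherwise, bisect at geometric means until a bracket containing a zero is found. Record that bracket, and retain the at most two closed intervals on either side of it. The function does not change sign on any retained interval. If it is strictly monotone, any zero lies in the recorded bracket. One cut takes $O(\log(2+\eta^{-1}\log K))$ evaluations.

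The algorithm is as follows. Empty intervals are ignored, and Steps 1 and 2 are skipped if $m_1=\infty$.

1. Record the bracket $I\cap[m_1,(1+\eta)m_1]$. Cut $B\circ\tau_1$ on $I\cap[(1+\eta)m_1,\infty)$.
2. Cut $R_1\circ\tau_1$ on each interval retained in Step 1.
3. Cut $M-L$ on each interval retained in Step 2, and on $I\cap(0,m_1]$.
4. Choose one $s$ from each recorded bracket, form $\boldsymbol x(s)=\boldsymbol Y(s)/M(s)$, and return the point with the largest value of $G$.

The functions cut in Steps 1 and 2 are monotone on the stated intervals by Lemma 5(iii). In Step 3, $M$ is strictly monotone on each interval: we know this for $s\le m_1$, and elsewhere it follows from (16) and Lemma 5(i). Hence every solution of $M(s)=L$ in $I$ lies in a recorded bracket.

There are at most eight cuts and nine brackets. Each evaluation costs $O(K)$ operations, using (15) and the formula $R_1(t)=t^2\sum_iY_i/(q(Y_i)^2-t)$ at $t=\tau_1(s)$. This gives the stated operation count.

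By Lemma 4(i), some global maximum is $\boldsymbol x^*=\boldsymbol x(s^*)$ with $s^*\in I$ and $M(s^*)=L$. The point $s$ chosen from a bracket containing $s^*$ satisfies $|\log(s/s^*)|\le\eta$. By Lemma 4(ii), passing from $s^*$ to $s$ changes each $\log Y_i$, and hence also $\log M$, by at most $\eta$. So each $\log x_i$ and each $\log(\epsilon+x_i)$ changes by at most $2\eta$. Therefore

$$G(\boldsymbol x(s))\ge G(\boldsymbol x^*)-2\eta(n+aK)=\max G-\delta .$$

(iii) This is a standard convexity argument. The optimal value $V(\boldsymbol c)$ is a finite supremum of affine functions of $\boldsymbol c$. It is therefore convex, and differentiable almost everywhere on $\{\boldsymbol c>0:\sum_zc_z=n\}$. Any global maximum $\boldsymbol x$ for $\boldsymbol c$ satisfies

$$V(\boldsymbol c')\ge V(\boldsymbol c)+\sum_z(c_z'-c_z)\log x_z\qquad\text{for all }\boldsymbol c'>0 .$$

At a point of differentiability this determines the vector $(\log x_z)$ up to an additive constant, and the constraint $\sum_zx_z=1$ fixes the constant. $\square$

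Both bounds in Theorem 2(i) are attained, even if only global maxima are counted. The example resembles the coexistence of one disordered and $K$ ordered phases in the mean-field Potts model [13].

**Proposition 2** *For every $K\ge3$, $\alpha<1$ and $\epsilon>0$, there is a count vector for which (1) has exactly $K+1$ global maxima, two of which satisfy $x_1=\max_zx_z$.*

**Proof.** Take all $\gamma_i$ equal to $\gamma$, and let $u=L/K$ and $\bar{\boldsymbol y}=(u,\dots,u)$. Then $f(\boldsymbol y)-f(\bar{\boldsymbol y})=A(\boldsymbol y)-\gamma C(\boldsymbol y)$, where

$$A(\boldsymbol y)=\sum_i\log\frac{1+u}{1+y_i},\qquad C(\boldsymbol y)=\sum_i\log\frac u{y_i}.$$

Here $C>0$ away from $\bar{\boldsymbol y}$. The ratio $A/C$ tends to $0$ at the boundary of the feasible set, and a second-order expansion shows that it tends to $p(u)^2$ as $\boldsymbol y\to\bar{\boldsymbol y}$. Along $\boldsymbol y=\bar{\boldsymbol y}+r(K-1,-1,\dots,-1)$, a third-order expansion gives

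$$A-p(u)^2C=\frac{q(u)^3}{3u}K(K-1)(K-2)\,r^3+O(r^4),$$

which is positive for small $r>0$. Hence $A/C$ attains its supremum at some $\boldsymbol y^*\ne\bar{\boldsymbol y}$.

Choose $\gamma$ to be this supremum. Then $\bar{\boldsymbol y}$ and all permutations of $\boldsymbol y^*$ are global maxima. There are at least $K$ distinct permutations, and one of them has its largest entry first. Theorem 2(i) makes both counts exact. $\square$

The results apply equally to the topic-vocabulary distributions. With a symmetric pseudo-Dirichlet prior on $(P(w\mid z):w\in\mathcal W)$, that part of the M-step is again problem (1), with $K=|\mathcal W|$ and counts $b_w=\sum_dP(z\mid w,d,\theta')\,n(w,d)$. This immediately gives the following strengthening of Theorem 2 in [3].

**Corollary 1** *Let the prior for topic $z$ have parameters $\alpha_z<1$ and $\epsilon_z>0$, and let all $b_w$ be positive. The M-step for $P(\cdot\mid z)$ has a unique stationary point if $\sum_wb_w\ge(1-\alpha_z)T(|\mathcal W|,\epsilon_z)$ or if $\max_wb_w\ge(1-\alpha_z)/(1+2\epsilon_z)^2$. The conclusions of Theorem 2 hold without either condition.*

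## 6 Discussion

Uniqueness and tractability of the pseudo-Dirichlet M-step turn out to be separate matters. Uniqueness has the exact thresholds of Theorem 1. By (7), $T(K,\epsilon)\to K$ as $\epsilon\to0$, so the constant $K$ of Larsson and Ugander is the best one that does not depend on $\epsilon$, although it is not sharp for any fixed $\epsilon>0$. Tractability has no threshold. By Theorem 2, the concentration parameter can be chosen on statistical grounds alone, and short documents need no special treatment. This relies on the structure of (1), since maximizing general sums of S-shaped functions over a convex set is NP-hard [14].

Like the theorem of [3], our results concern a single M-step under a symmetric prior. They do not assert that the EM iteration reaches the global maximum of the posterior, and the operation count assumes exact arithmetic. The proofs use the symmetry of the prior to compare coordinates with one another, and we leave open the corresponding thresholds when $\alpha$ and $\epsilon$ vary between topics.

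## References

[1] T. Hofmann. Unsupervised learning by probabilistic latent semantic analysis. *Machine Learning*, 42:177–196, 2001.

[2] E.J. Candès, M.B. Wakin, and S.P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 14:877–905, 2008.

[3] M. Larsson and J. Ugander. A concave regularization technique for sparse mixture models. In *Advances in Neural Information Processing Systems 24*, pages 1890–1898, 2011.

[4] T. Huang, H. Peng, and K. Zhang. Model selection for Gaussian mixture models. arXiv:1301.3558, 2013.

[5] M.A.T. Figueiredo and A.K. Jain. Unsupervised learning of finite mixture models. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24:381–396, 2002.

[6] A. Marmin, J.H. de Morais Goulart, and C. Févotte. Majorization-minimization for sparse nonnegative matrix factorization with the $\beta$-divergence. arXiv:2207.06316, 2022.

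[7] A. Prater-Bennette, L. Shen, and E.E. Tripp. The proximity operator of the log-sum penalty. arXiv:2103.02681, 2021.

[8] W. Ginsberg. The multiplant firm with increasing returns to scale. *Journal of Economic Theory*, 9:283–292, 1974.

[9] C. Bobtcheff, C. Gollier, and R. Zeckhauser. Resource allocation when projects have ranges of increasing returns. *Journal of Risk and Uncertainty*, 37:1–33, 2008.

[10] J.M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM Journal on Optimization*, 4:159–176, 1994.

[11] M. Song, Y. Xia, and H. Liu. Local optimality conditions for a class of hidden convex optimization. arXiv:2109.03110, 2021.

[12] Y. Jabri. *The Mountain Pass Theorem: Variants, Generalizations and Some Applications*. Cambridge University Press, 2003.

[13] R.S. Ellis and K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Processes and their Applications*, 35:59–79, 1990.

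[14] M. Udell and S. Boyd. Maximizing a sum of sigmoids. Manuscript, Stanford University, 2014.
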